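# What a Slightly Biased Algorithm Learns to Say: Synchronous Q-Learning in Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the long-run language of a slightly biased Q-learning sender who advises a Bayesian receiver in the quadratic Crawford–Sobel game. The state has any smooth positive density. The sender updates all its values in every round, has an unlimited vocabulary, explores with vanishing probability, and breaks one knife-edge tie in a way that excludes exact babbling. To first order in the bias, the language depends on neither the initial language nor the learning rates, provided these are non-increasing and have infinite sum. Below the action that the receiver takes after an unused message, pooling becomes negligible. Above it, pools widen according to an explicit formula. For small bias, both parties eventually do better in every round than in any equilibrium. With a uniform prior and state-independent exploration, their loss is asymptotically one quarter of the loss under the best equilibrium, and also of the loss under the best mediator.

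**Keywords:** Algorithmic advice, cheap talk, Q-learning, language inflation.
**JEL codes:** C73, D82, D83.

## 1 Introduction

Consider a platform that periodically retrains its recommendation algorithm and deploys it to a large population of users. The platform would like slightly higher actions than the users would choose. The users read each recommendation correctly, given the version currently in use. How much does the algorithm end up telling them?

Calvano, Possnig and Tolvanen (2024), henceforth CPT, study this question by simulating a Q-learning sender in the game of Crawford and Sobel (1982). Their biased algorithm does not settle down. It pools the highest states, almost reveals the others through a constantly changing code, and gives both parties more than the best equilibrium does. Calvano et al. (2026) add a stability analysis, but their description of the cycles and their welfare ranking still rest on simulations. This leaves open how large the advantage over equilibrium is, what determines it, and whether it extends beyond the uniform prior.

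These questions are hard because the outcome is not a rest point, so equilibrium conditions do not describe it. We answer them for small bias in a synchronous version of CPT's model, in which the whole table of values is updated once per round. We work with a continuum of states and an unlimited vocabulary, in the limit of rare exploration. Our results do not cover the finite, one-entry-at-a-time algorithm that CPT simulate.

The key parameter is the *default action*: the receiver's response to a message that is sent only as an experiment. Under state-independent exploration it is the prior mean. Inflation pushes the meaning of messages downward, and new messages enter at the default action. States below it are therefore continually supplied with messages, and their pools become negligible relative to equilibrium pools. States above it have no such supply. They form a Crawford–Sobel partition that starts at the default action instead of at the lowest state. Theorem 1 makes this precise for every smooth positive prior, every finite initial language, and all non-increasing learning rates with infinite sum.

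Theorem 2 gives the resulting loss to first order in the bias $b$, and shows that it is below the loss in every equilibrium. With a uniform prior and state-independent exploration it is $b/12+o(b)$. The best equilibrium and the best mediator both lose $b/3+o(b)$. Experimenting more often in high states raises the default action and lowers the first-order loss further. In a limiting case that we solve exactly, with a uniform prior and learning rate one, the receiver does better than under full commitment.

Other adjustment processes in cheap talk lead to equilibrium. Examples are the monotone best-response dynamics of Gordon et al. (2021) and the better-response dynamics of Sémirat and Forges (2025). Condorelli and Furlan (2023) find equilibrium play in simulations with two learners. The idea that inflation and unused messages together sustain an informative cycle is CPT's, and inflation with pooling at the top appears in Kartik (2009). The small-bias form of *equilibrium* partitions is known (Dilmé, 2022; see also Bertomeu, 2026), and we rederive the part we need. At learning rate one, our dynamic is the algorithm of Lloyd (1982) with a drift and a source of new points. Caglioti et al. (2015) connect a related unbiased dynamic to a nonlinear diffusion, which motivates our use of barriers.

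## 2 The Model

A sender observes a state $X\in[0,1]$ with a strictly positive density $f\in C^3([0,1])$. It sends a message from a countably infinite set $M$, and a receiver chooses an action $y$. Payoffs are
$$U^S(y,x,b)=-(y-x-b)^2,\qquad U^R(y,x)=-(y-x)^2,$$
where $b>0$ is the bias.

### 2.1 Algorithmic Cheap Talk

In round $t=0,1,\dots$ the sender holds a table $Q_t(x,m)$ and deploys a greedy policy $m_t^*(x)\in\arg\max_m Q_t(x,m)$. We call $Q_t(\cdot,m)$ the *row* of $m$. A message is *used* if this policy sends it with positive probability. The receiver knows the policy and plays
$$y_t(m)=\begin{cases}\mathbb E[X\mid m_t^*(X)=m]&\text{if $m$ is used,}\\ y^\circ&\text{otherwise.}\end{cases}\tag{1}$$

Rule (1) is Bayes' rule in the limit of rare exploration. Suppose that in state $x$ the sender explores with probability $\varepsilon\pi(x)$, drawing from a fixed distribution with full support on $M$. As $\varepsilon\to0$, the best response converges to (1) with default action
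$$y^\circ=\mathbb E[\pi(X)X]/\mathbb E[\pi(X)].$$
CPT's $\varepsilon$-greedy rule has constant $\pi$, and hence $y^\circ=\mathbb E[X]$.

A round stands for many interactions, in which every entry of the table is tried. At its end each entry is updated once:
$$Q_{t+1}(x,m)=(1-\alpha_t)Q_t(x,m)+\alpha_tU^S(y_t(m),x,b).\tag{2}$$

Call a message *blank* if its row is $U^S(y^\circ,\cdot,b)$. A *run* is a sequence generated by (1)–(2) under the following three conditions.

1. **Learning rates.** The sequence $\alpha_t\in(0,1]$ is non-increasing and $\sum_t\alpha_t=\infty$. This includes constant rates, best-response dynamics ($\alpha_t=1$), and sample averaging ($\alpha_t=1/(t+1)$).

2. **Initial language.** Each row of $Q_0$ is the sender's expected payoff under some distribution over actions in $[0,1]$. All but finitely many messages are blank. This allows babbling as well as arbitrarily fine initial languages.

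3. **Ties.** Among messages with identical rows only one is used, with one exception. Let $B_t$ be the interval of states at which blank messages are greedy. If $\mathbb E[X\mid X\in B_t]$ equals $y^\circ$ exactly, the two halves of $B_t$ send two different blank messages.

Without the exception, exact babbling would be a rest point. CPT deal with the same knife-edge by perturbing the initial values.

Any two rows differ by an affine function of $x$. The greedy policy therefore partitions $[0,1]$ into finitely many intervals, which we call *pools*. Let $h_t(x)$ be the half-length of the pool containing $x$.

## 3 Results

We first illustrate the mechanism, then characterize the long-run language, and then turn to welfare.

### 3.1 Language Inflation

Take a uniform prior and $\alpha_t=1$. Suppose the action attached to a message lies $g_-$ above the next lower action and $g_+$ below the next higher one. Away from the ends of the state space, one round moves this action by
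$$\frac{g_+-g_-}{4}-b .$$
A message keeps its meaning only if the gaps widen by $4b$, which is the Crawford–Sobel condition. In an evenly spaced language, every meaning falls by $b$ per round. Such a language can nevertheless persist if new messages keep arriving from above.

For example, let $b=0.1$ and $y^\circ=1/2$. There is a self-reproducing partition with cutoffs
$$8/15,\quad 17/45,\quad 8/27,\quad 0.190\ldots,\quad 0.092\ldots$$
The top pool keeps its message. In every round the second pool adopts a blank message, each lower pool adopts the previous message of the pool above it, and the lowest message is abandoned. This is the pattern in CPT's simulations: one large pool at the top and a fine, changing code below. The receiver's loss is about $0.009$, against $0.031$ in the best equilibrium.

### 3.2 The Long-Run Language

For $y\in[0,1]$ define
$$\psi_y(x)=\begin{cases}0&\text{if }x\le y,\\[2pt] 2f(x)^{-2/3}\displaystyle\int_y^x f(s)^{2/3}\,ds&\text{if }x>y.\end{cases}$$

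**Theorem 1.** *Fix $f$ and $y^\circ\in(0,1)$. For every $\xi>0$ there is $\bar b>0$ such that, for every $b<\bar b$ and every run, all sufficiently large $t$ satisfy*
$$\frac{h_t(x)^2}{b}\le\psi_{y^\circ}(x)+\xi\quad\text{for all }x,\tag{3}$$
$$\int_0^1\left|\frac{h_t(x)^2}{b}-\psi_{y^\circ}(x)\right|dx\le\xi.\tag{4}$$

All proofs are in the appendix. The threshold $\bar b$ is the same for all runs, and the conclusion holds round by round, without time averaging.

Under a uniform prior and $\varepsilon$-greedy exploration, pools below $1/2$ have length $o(\sqrt b)$. The typical pool around $x>1/2$ has length about $\sqrt{8b(x-1/2)}$. Thus, as the bias shrinks, the single top pool of the example gives way to a staircase of pools covering the upper half of the state space.

The proof has three parts. First, an averaging argument shows that all pools have length $O(\sqrt b)$ infinitely often. Second, we trap the sender's estimated loss under a barrier and lower the barrier until it is close to $b\psi_{y^\circ}$. This is the main step. With learning rates below one, a row reflects the whole history of a message's meanings, and messages can enter and disappear. Third, we show that the upper limits of the cutoffs above $y^\circ$ satisfy the Crawford–Sobel conditions as inequalities. This caps the number of pools there and shows that the barrier is tight.

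### 3.3 Welfare

Let $L_t$ be the receiver's expected loss in round $t$. Actions are conditional means, so the sender's expected loss is $L_t+b^2$. The same identity holds in equilibrium and under mediation, so the two parties rank all these outcomes alike. Define the strictly decreasing function
$$\mathcal L(y)=\frac13\int_0^1\psi_y(x)f(x)\,dx=\frac23\int_y^1f(x)^{1/3}\int_y^xf(s)^{2/3}\,ds\,dx .$$

**Theorem 2.** *Fix $f$ and $y^\circ\in(0,1)$. For every $\xi>0$ and all sufficiently small $b$:*

1. *in every run, $|L_t/b-\mathcal L(y^\circ)|\le\xi$ for all sufficiently large $t$;*
2. *in every equilibrium of the static game, the receiver's loss is at least $b(\mathcal L(0)-\xi)$.*

*In particular, for small $b$ both parties are eventually strictly better off, in every round, than in every equilibrium.*

For the uniform prior, $\mathcal L(y)=(1-y)^2/3$. The best equilibrium loses $b/3+o(b)$ (Crawford and Sobel, 1982). For $b\le1/2$, the smallest loss attainable with any mediator is $b(1-b)/3$ (Goltsman et al., 2009). These facts give the following comparison.

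**Corollary 1.** *Under the uniform prior, as $b\to0$, the ratio of the long-run loss to the loss in the best equilibrium tends to $(1-y^\circ)^2$. So does its ratio to the loss under the best mediator. With state-independent exploration both limits equal $1/4$.*

The gain therefore cannot be attributed to exploration acting as channel noise in the sense of Blume et al. (2007), since a noisy channel is a mediator. A mediator must keep each state from profiting by imitating a higher one. Here imitation goes on all the time, but the imitated states have moved to another message by the time it happens.

Theorem 2 also says where a designer should experiment: in the direction of the bias, since $\mathcal L(y^\circ)\to0$ as $y^\circ\to1$. The limiting case can be solved without assuming a small bias.

**Proposition 1.** *Let the prior be uniform, $y^\circ=1$, $\alpha_t=1$ for all $t$, and $b<3/4$. In every run the partition converges. Counted from the top, the $n$-th limiting pool has length $b\,(1-(-1/3)^n)$, except that the last one is truncated at zero. The limiting loss is at most $4b^2/27$. This is strictly less than the receiver's loss under any incentive-compatible static mechanism with full commitment and no transfers.*

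## 4 Conclusions

A synchronously updating advisor with a small bias does not learn an equilibrium, yet its long-run language has a precise first-order description. Inflation has to be contained by ever wider pools only above the default action. Below it, the turnover of messages takes their place. The way an algorithm experiments thus has a first-order effect on welfare even when experiments are vanishingly rare.

Our argument uses both synchronous updating and an unlimited supply of blank messages. We have not shown that the same formula holds with a fixed vocabulary, or when rarely sent messages are updated more slowly than the others.

## Appendix A Proofs Omitted from the Main Text

### A.1 Preliminaries

Assume $b<y^\circ$ and put $x^\circ=y^\circ-b$. Write
$$q_t=-Q_t,\qquad W_t(x)=\min_mq_t(x,m),\qquad p_t(m)=y_t(m)-b.$$
We often drop $t$ and mark next-round values by a superscript $+$. Pools are taken to be closed intervals.

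By induction, every message has $q(x,m)=(x-a)^2+v$ with $a\in[-b,1-b]$ and $v\ge0$, where
$$a^+=a+\alpha(p-a),\qquad v^+=v+\alpha\big[(1-\alpha)(p-a)^2-v\big].\tag{5}$$
Blank messages have $(a,v)=(x^\circ,0)$, and unused messages have $p=x^\circ$.

Let $\mu(l,r)=\mathbb E[X\mid l\le X\le r]$, with $\mu(l,l)=l$. This function is continuous and increasing in both arguments. Both $r-\mu(l,r)$ and $\mu(l,r)-l$ are at least a fixed positive multiple of $r-l$. With $\kappa=f'/(3f)$, Taylor's formula gives
$$\mu(z-h,z+h)=z+\kappa(z)h^2+O(h^4).\tag{6}$$

We use three facts repeatedly.

**(F1) Used messages keep their order.** If pool 1 lies below pool 2, then $a_1\le a_2$ and $p_1<p_2$, so $a_1^+<a_2^+$. If the pools meet at $c$, then $q_1(x)-q_2(x)=2(a_2-a_1)(x-c)$. The updated rows therefore cross at
$$\hat c=c+\lambda\Big(\frac{p_1+p_2}{2}-c\Big),\qquad \lambda=\frac{\alpha(p_2-p_1)}{a_2^+-a_1^+}\in(0,1].\tag{7}$$

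**(F2) Switches are improvements.** Suppose $m$ is greedy at $x$ in round $t$, and $m'$ is greedy at $x$ in round $t+1$. Then $|x-p_t(m')|\le|x-p_t(m)|$. This is immediate from (2).

**(F3) The blank interval.** There are finitely many non-blank messages, and each has $q(x^\circ,m)>0$. So $x^\circ$ is interior to $B_t$. By the tie rule, the message of any pool contained in $B_t$ has $p\ne x^\circ$. Its updated row beats the blank row at every state closer to $p$ than to $x^\circ$. Hence one endpoint of $B_{t+1}$ is within $|p-x^\circ|/2$ of $x^\circ$.

**Lemma 1.** *Let $W$ be continuous on $[0,1]$ and equal to $(x-a_I)^2+v_I$, with $v_I\ge0$, on each interval $I$ of a finite partition. Put $s_I=\mathbb E[X\mid X\in I]-a_I$ and assume $|s_I|\le2$. Then, for every endpoint $c$ of the partition,*
$$\max W\le C\Big(W(c)+\sum_I|I|\,|s_I|\Big),$$
*where $C$ depends only on $f$.*

*Proof.* Let $I=[l,r]$. The distances from $\mu(l,r)$ to $l$ and to $r$ are comparable, so $|r-a_I|\le C(|l-a_I|+|s_I|)$. By convexity, $\max_IW\le C(W(l)+|s_I|)$. Also $\int_IW'f=2s_I\mathbf P(I)$. Integrating $(Wf)'$ gives
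$$(Wf)(r)\le(1+C|I|)\,(Wf)(l)+C|I|\,|s_I| .$$
The same holds with $l$ and $r$ exchanged. Iterating from $c$ bounds $W$ at all endpoints, and convexity bounds it in between. ∎

For $l\le c\le r$, put
$$T(l,c,r)=\tfrac12\big(\mu(l,c)+\mu(c,r)\big)-b.$$
The equilibrium condition at a cutoff $c$ is $c=T(l,c,r)$.

**Lemma 2.** *Let $[l,c]$ and $[c,r]$ have midpoints $z_-,z_+$ and half-lengths $h_-,h_+=O(\sqrt b)$. Put $\omega_\pm=f(z_\pm)^{1/3}h_\pm$. If $c\le T(l,c,r)$, then*
$$\omega_+-\omega_-\ge2b\,(1-O(\sqrt b))f(c)^{1/3},\qquad \omega_+^2-\omega_-^2\ge2b\,(1-O(\sqrt b))\int_{z_-}^{z_+}f^{2/3}.$$

*Proof.* By (6), the hypothesis gives
$$h_+-h_-+\kappa(c)(h_+^2+h_-^2)\ge2b-O(b^{3/2}).$$
Moreover $\omega_\pm=f(c)^{1/3}\big(h_\pm\pm\kappa(c)h_\pm^2\big)+O(b^{3/2})$. This proves the first inequality. For the second, multiply it by $\omega_++\omega_-=(1+O(\sqrt b))f(c)^{1/3}(z_+-z_-)$. ∎

### A.2 Proof of Theorem 1: The Upper Bound

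**Lemma 3.** *There is $C_0$, depending only on $f$, such that in every run $\max W_t\le C_0b$ for infinitely many $t$.*

*Proof.* Define $s_I$ as in Lemma 1 for the pools of round $t$, and let $S_t=\sum_I\mathbf P(I)s_I^2$. Bound $W_{t+1}(x)$ by the updated row of the message that $x$ sends in round $t$. This gives
$$\mathbb E\,W_{t+1}(X)\le\mathbb E\,W_t(X)+\alpha_t(b^2-S_t).$$
Since $W\ge0$ and the rates are non-increasing,
$$\sum_{t<n}\alpha_{t+1}(S_t+S_{t+1})\le2b^2\sum_{t<n}\alpha_{t+1}+O(1).$$
Hence $S_t+S_{t+1}\le3b^2$ for infinitely many $t$. For such $t$, we have $\sum_I|I||s_I|=O(b)$ in both rounds. By Lemma 1 it suffices to find, in one of the two rounds, an endpoint at which $W=O(b)$.

If $|B_t|\le\sqrt b$, then $W_t\le b$ at the endpoints of $B_t$. Otherwise $B_t$ contains a pool $I$ of length at least $\sqrt b/2$, so $s_I^2=O(b^{3/2})$. Its message has $p-x^\circ=s_I-b$. By (F3), $W_{t+1}=O(b^{3/2})$ at an endpoint of $B_{t+1}$. ∎

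**The barriers.** Fix $\rho\in(0,1)$ so small that
$$J_-(x)=\rho e^{-x}(\kappa(x)-1)-e^x/\rho$$
is negative and has negative derivative on $[0,1]$. Put $J=J_-$ on $[0,x^\circ]$ and $J(x)=\rho(2-x)$ on $(x^\circ,1]$. For $\tau\ge\rho$, let $R_\tau$ be the continuous solution of
$$R'=J+\frac1R-\kappa R,\qquad R(0)=\tau .\tag{8}$$

The right side of (8) is positive for small $R$ and grows at most linearly for large $R$. So $R_\tau$ exists on $[0,1]$ and is continuous in $\tau$. For $\tau$ in a bounded range, it is bounded above and away from zero, and it has three bounded derivatives on each side of $x^\circ$. Also $\min R_\tau\to\infty$ as $\tau\to\infty$. These bounds are uniform in $x^\circ$.

For $\tau=\rho$, the solution is $\rho e^{-x}$ on $[0,x^\circ]$. On $[x^\circ,1]$ we have $(f^{2/3}R^2)'=2f^{2/3}(1+RJ)$ with $0<J\le2\rho$. Thus $R_\rho$ is bounded independently of $\rho$, and
$$R_\rho^2\le\psi_{y^\circ}+C(\rho+b),\tag{9}$$
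with $C$ depending only on $f$.

**Lemma 4.** *Fix $\rho$ and $\bar\tau\ge\rho$. There is $\theta>0$ such that the following holds for all sufficiently small $b$, every run, and every $\tau\in[\rho,\bar\tau]$. If $W_t\le b(R_\tau^2+\theta)$ for infinitely many $t$, then $W_t\le bR_\tau^2$ for all large $t$.*

*Proof.* For a constant $k\ge0$, put
$$\Phi=b(R_\tau^2+k),\qquad u=\tfrac12\Phi'+\kappa\Phi-b .$$
When $k=0$, equation (8) gives $u=bR_\tau J$ and $\Phi'u-2\Phi u'=-2b^2R_\tau^3J'$. Hence there are $\theta,\delta>0$, independent of $b$ and $\tau$, such that for all $k\in[0,2\theta]$,
$$\Phi'u-2\Phi u'\ge2\delta b^2\ \text{ on each side of }x^\circ,\qquad u(0)\le-\delta b,\qquad u(1)\ge\delta b.\tag{10}$$

We will choose a small $\eta>0$ and require $b\le\eta^4$. Constants in $O(\cdot)$ do not depend on $\eta$, $b$, $\tau$, or the run.

Let $\alpha_\infty=\lim\alpha_t$. Choose $t_0$ with $W_{t_0}\le b(R_\tau^2+\theta)$ and $\alpha_{t_0}-\alpha_\infty\le\eta$. Set
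$$k_{t_0}=2\theta,\qquad k_{t+1}=\max\{0,\,k_t-\alpha_t\delta b\},$$
and let $\Phi_t$ be the corresponding barrier. Then $-\alpha\delta b^2\le\Phi^+-\Phi\le0$, and $k_t$ eventually vanishes. It suffices to prove $W_t\le\Phi_t$ for all $t\ge t_0$.

Put $H=\sqrt\Phi$, which is of exact order $\sqrt b$. It is $O(\sqrt b)$-Lipschitz, so it varies by $O(b)$ over distances $O(\sqrt b)$. We omit its argument when this is harmless.

Call a pool with midpoint $z$ and half-length $h$ *long* if $h\ge(1-\eta)H(z)$, and *short* otherwise. A *long pair* consists of two adjacent long pools, numbered 1 (lower) and 2 (upper). For a long pair meeting at $c\neq x^\circ$, define
$$e=\Phi(c)-W(c),\qquad \bar v=\frac{v_1+v_2}{2},\qquad V=(1-\alpha_\infty)u(c)^2,\qquad D=\max\{V-\bar v,0\},$$
$$\zeta=1-\frac{\min\{h_1,h_2\}}{H(c)},\qquad Z=e-4D+\Lambda b^2\zeta .$$
Here $\Lambda=3C_1/\eta$, where $C_1$ is a constant with $4u^2\le C_1b^2$ everywhere.

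We prove three statements together, by induction on $t\ge t_0$:

- **(a)** $W\le\Phi$.
- **(b)** Every pool contained in $B_t$ is short. In particular, no long pool contains $x^\circ$.
- **(c)** $Z\ge0$ for every long pair.

At $t_0$, every pool has $h^2\le\Phi(z)-\theta b+O(b^{3/2})$. For small $\eta$ no pool is long, so all three statements hold. Now assume them in round $t$.

*Step 1: A single pool.* Let $[l,r]$ be a pool and put $\sigma=z-a$. Statement (a) at the endpoints, together with (6), gives
$$h+|\sigma|\le H+O(b),\qquad p=z-b+\kappa(z)h^2+O(b^2)=z+O(b).\tag{11}$$

Suppose the pool is long, so that $\Phi$ is smooth on it. Let $e_l,e_r\ge0$ be the values of $\Phi-W$ at its endpoints, and put $N=b^2+e_l+e_r+v$. Adding and subtracting the values of $W$ at $l$ and $r$ gives
$$\Phi(z)-h^2=\frac{e_l+e_r}{2}+\sigma^2+v+O(b^2),\qquad \sigma=\frac{\Phi'(z)}{2}+\frac{e_l-e_r}{4h}+O(b^2).$$
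The first equation implies $N=O(\eta H^2)$. The second then implies $\sigma^2=O(N)$. Therefore
$$h^2=\Phi(z)+O(N),\qquad d:=p-a=u(z)+\frac{e_l-e_r}{4h}+O(N).\tag{12}$$
Below we use that $N^2/H^2$, $bN/H$ and $HN$ are all $O(\eta N)$, and that $bH=O(N/H)$.

*Step 2: A long pair.* Let $e_1,e_2$ be the values of $\Phi-W$ at the two outer endpoints. Let $N$ now denote the sum of the two pools' values of $N$. Evaluate $H$, $\Phi$, $u$ and their derivatives at $c$. By (12),
$$d_i=u+O(N/H),\qquad d_2-d_1=2Hu'+\frac{2e-e_1-e_2}{4H}+O(\eta N/H).$$

Put $g=a_2-a_1$ and $w=(v_2-v_1)/(2g)$. By (11), $g=2H(1+O(\eta))$, so $w=O(N/H)$. The two rows cross at $c=(a_1+a_2)/2+w$, and there $q=g^2/4+\bar v+w^2$. The same formulas hold for the updated rows. Writing $\Delta$ for the change in one round, (5) gives
$$\begin{aligned}
\Delta(g^2/4)&=\alpha\Big[2\Phi u'+\frac{2e-e_1-e_2}{4}+O(\eta N)\Big],\\
\Delta v_i&=\alpha\big[V-v_i+O(\eta N)\big],\\
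\Delta w&=O(\alpha N/H),\qquad \Delta(w^2)=O(\alpha\eta N),\\
\hat c-c&=\alpha\big[u+O(N/H)\big]=O(\alpha\eta H).
\end{aligned}$$
In particular, $\hat c$ lies within the two pools, and
$$\Phi^+(\hat c)-\Phi(c)\ge\alpha\big[\Phi'u-\delta b^2-O(\eta N)\big].$$

Let $\hat e$ and $\hat D$ be the analogues of $e$ and $D$ computed at $\hat c$ from $\Phi^+$ and these two updated rows. The estimates above and (10) yield
$$\hat e-e\ge\alpha\Big[\delta b^2-\frac e2+\frac{e_1+e_2}{4}+\bar v-V-O(\eta N)\Big].$$
Since $V=O(b^2)$, there is $\gamma>0$, independent of $\eta$, such that
$$\delta b^2+\frac{e+e_1+e_2}{4}+\max\{\bar v-V,0\}\ge3\gamma N.$$
Also, $V$ changes by $O(\alpha\eta b^2)$ in one round. For small $\eta$ we obtain
$$\hat e\ge\Big(1-\frac{3\alpha}{4}\Big)e-\alpha D+2\alpha\gamma N,\qquad \hat D\le(1-\alpha)D+O(\alpha\eta N).\tag{13}$$

By (12), $H-h_i=O(b+N/H)$. Using $b\le\eta^4$, we have
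$$|\zeta|=O(\sqrt b+N/b),\qquad \Lambda b^2(\sqrt b+N/b)=O(\eta N).\tag{14}$$
Statement (c) now gives $D\le e/4+O(\eta N)$. Substituting in (13),
$$\hat e\ge(1-\alpha)e+\alpha\gamma N\ge0.\tag{15}$$

*Step 3: Statement (a) in round $t+1$.* For the message $m$ of a round-$t$ pool, put $F=q^+(\cdot,m)-\Phi^+$. We must show that at each state some such $F$ is non-positive. On the pool itself, (a) gives
$$F(x)\le\alpha\big[(x-p)^2-\Phi(x)+\delta b^2\big].$$
If the pool is short, this implies $F\le-\alpha\eta H^2$ throughout it.

If the pool is long, then $F\le0$ for $|x-z|\le H/2$, and $F\le O(\alpha bH)$ at the endpoints. Moreover $a^+=z+O(\eta H)$ and $\Phi^+$ is $O(b)$-Lipschitz. So once $|x-z|\ge H/2$, the function $F$ increases in $|x-z|$ with slope at least $H/2$. Hence $F\le0$ on the pool, except possibly within $O(\alpha b)$ of an endpoint $c$. Three cases cover these remaining states.

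- *The neighbor at $c$ is short.* The neighbor's $F$ is at most $-\alpha\eta H^2$ at $c$ and is $O(H)$-Lipschitz nearby. It is therefore negative within $O(\alpha b)$ of $c$.

- *The neighbor at $c$ is long.* By (15), both functions $F$ are non-positive at $\hat c$. By the monotonicity just noted, $F_1\le0$ on $[z_1,\hat c]$ and $F_2\le0$ on $[\hat c,z_2]$.

- *The endpoint is $0$ or $1$.* For $c=1$ we have $(1-p)^2-(1-a)^2=-2Hd\,(1+O(\eta))$. By (12) and (10),
$$-F(1)\ge e_r+\alpha\Big[\delta bH+\frac{e_l-e_r}{2}+v-\delta b^2-O(\eta N)\Big]\ge0 .$$
The case $c=0$ is symmetric and uses $u(0)\le-\delta b$.

*Step 4: Statement (b) in round $t+1$.* By (F2) and (11), a message unused in round $t$ can be greedy in round $t+1$ only within $H+O(b)$ of $x^\circ$. Some blank message is unused, so this restriction applies to $B_{t+1}$. By (F3) and (11), one endpoint of $B_{t+1}$ is within $H/2+O(b)$ of $x^\circ$. Its half-length is thus at most $3H/4+O(b)$, which proves (b).

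Any other pool of a previously unused message lies on one side of $x^\circ$, so it is short as well. Hence every long pool in round $t+1$ has a message that was used in round $t$.

*Step 5: Growth of pools.* Consider a message used in both rounds. Its pool cannot expand past $0$ or $1$. At an interior endpoint, let $\tilde h\le H+O(b)$ be the neighbor's half-length. By (7) and (11), this endpoint moves outward by at most
$$\lambda\big[(\tilde h-h)/2+O(b)\big].$$
If the pool is long and the bracket is positive, then $\tilde h\ge h-O(b)$. In that case (11) shows that the two values of $a^+$ differ by at least $H$, and the two values of $p$ by at most $3H$. So $\lambda\le3\alpha$. Applying this at both endpoints gives
$$h^+\le\frac{h+H}{2}+O(b)\ \text{ for every pool},\qquad h^+\le h+O\big(\alpha(|H-h|+b)\big)\ \text{ for a long pool}.\tag{16}$$
It also shows that each endpoint of a long pool moves outward by at most $O(\eta H)$.

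*Step 6: Statement (c) in round $t+1$.* Take a long pair in round $t+1$, meeting at $c^+$. By Step 4 and (F1), both messages were used in round $t$, in the same order.

Suppose one of their round-$t$ pools was short. Then (16) gives $\zeta^+\ge\eta/3$. Step 3 gives $e^+\ge0$. So $Z^+\ge0$ by the choice of $\Lambda$.

Suppose instead that both were long. We claim they were adjacent. Otherwise, let $z$ be the midpoint of a pool between them. By Step 5, $z$ is within $O(\eta H)$ of $c^+$, so one of the two messages is greedy at $z$ in round $t+1$. Yet $|z-p_i|\ge H/2$ for $i=1,2$, while the message that $z$ sent in round $t$ had $|z-p|=O(b)$. This contradicts (F2).

Thus Step 2 applies, with $c^+=\hat c$, $e^+=\hat e$ and $D^+=\hat D$. Since $H^+(\hat c)=H(c)+O(\alpha b)$, inequality (16) gives
$$\zeta^+\ge\zeta-O\big(\alpha(\sqrt b+N/b)\big).$$
Combining this with (13) and (14),
$$Z^+\ge\Big(1-\frac{3\alpha}{4}\Big)Z+\alpha N\big(2\gamma-O(\eta)\big)\ge0$$
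for small $\eta$. This completes the induction. ∎

*Proof of (3).* Choose $\rho$ small relative to $\xi$, and then $\bar\tau$ with $R_{\bar\tau}^2\ge C_0$. Take $\theta$ from Lemma 4. Choose a finite chain $\bar\tau=\tau_0>\dots>\tau_n=\rho$ along which successive functions $R_{\tau_j}^2$ differ by at most $\theta$.

Lemma 3 supplies the hypothesis of Lemma 4 for $\tau_0$. The conclusion for each $\tau_j$ supplies the hypothesis for $\tau_{j+1}$. Hence $W_t\le bR_\rho^2$ for all large $t$. A pool's squared half-length is at most the maximum of $W_t$ on it, so $h_t(x)^2\le b(R_\rho(x)^2+O(\sqrt b))$. Now (3) follows from (9). ∎

### A.3 Proof of Theorem 1: The Lower Bound

Let $b$ be small and fix a run. By (3), all pools have length $O(\sqrt b)$ in late rounds, with a constant independent of the run. By (F2), there is therefore a level $x_1=y^\circ+O(\sqrt b)$, with $x_1>y^\circ$, such that for large $t$ every message greedy above $x_1$ in round $t+1$ was used in round $t$.

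Number the cutoffs from the top, $1=c_0(t)>c_1(t)>\cdots$, and set $c_n(t)=0$ once they run out. Put
$$T_n(t)=T\big(c_{n+1}(t),c_n(t),c_{n-1}(t)\big),$$
which is non-increasing in $n$. For an interior cutoff, (7) reads $\hat c_n=c_n+\lambda_n(T_n-c_n)$. Values of $a^+$ differ by at most one, so
$$\lambda_n\ge\nu\,\alpha_t\,(c_n-c_{n+1})\tag{17}$$
for a constant $\nu>0$.

For large $t$ and all $n\ge1$ we also have
$$c_n(t+1)\le\max\Big\{x_1,\ \max_{k\ge n}\hat c_k(t)\Big\},\tag{18}$$
where $k$ ranges over interior cutoffs. To see this, suppose $c_n(t+1)>x_1$. The top $n+1$ messages in round $t+1$ were then used in round $t$, in the same order. So the two messages meeting at $c_n(t+1)$ had ranks $i<j$ from the top, with $i\ge n$. The difference of their updated rows is a sum of affine functions with slopes of one sign and zeros $\hat c_i,\dots,\hat c_{j-1}$. Its zero is a weighted average of these points, which proves (18).

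Define $\bar c_n=\limsup_tc_n(t)$.

**Lemma 5.** *If $n\ge1$ and $\bar c_n>x_1$, then $\bar c_n\le T(\bar c_{n+1},\bar c_n,\bar c_{n-1})$.*

*Proof.* Suppose not. Since $T$ is continuous and increasing, there is $\beta\in(x_1,\bar c_n)$ with $T_k(t)\le\beta$ for all $k\ge n$ and all large $t$. By (18), the sequences $\max\{\beta,c_k(t)\}$, for $k\ge n$, are all non-increasing from a common round onward. Only finitely many cutoffs are positive in that round, so $\bar c_k\le\beta$ for large $k$.

Let $j\ge n$ be the last index with $\bar c_j=\bar c_n$. Raise $\beta$ if necessary so that $\bar c_{j+1}<\beta<\bar c_j$. For large $t$ we then have $c_{j+1}(t)\le\beta$, and by monotonicity $c_j(t)\ge\bar c_j$. So (18) gives $c_j(t+1)\le\hat c_j(t)$. By (17),
$$c_j(t+1)\le c_j(t)-\nu\,\alpha_t\,(\bar c_j-\beta)^2.$$
This is impossible, because $\sum_t\alpha_t=\infty$. ∎

*Proof of (4).* The intervals $[\bar c_n,\bar c_{n-1}]$ have midpoints $\bar z_n$ and half-lengths $\bar h_n=O(\sqrt b)$. By Lemma 5, Lemma 2 applies at every $\bar c_n>x_1$ with $n\ge1$. Its first inequality shows that there are only finitely many such $n$. Summing its second inequality upward from the interval containing $x_1$ gives, for these $n$,
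$$\bar h_n^2\ge b\big(\psi_{y^\circ}(\bar z_n)-O(\sqrt b)\big).\tag{19}$$

Fix $\bar x\in(y^\circ,1)$ and let $\bar n$ be the first index with $\bar c_{\bar n}<\bar x$. In late rounds, the top $\bar n$ pools cover $[\bar x,1]$. Each pool contributes one to the integral of $1/(2h_t)$. Hence, by (19),
$$\int_{\bar x}^1\frac{dx}{2h_t(x)}\le\bar n\le(1+o(1))\int_{\bar x}^1\frac{dx}{2\sqrt{b\,\psi_{y^\circ}(x)}} .$$
Here $o(1)$ tends to zero with $b$, uniformly over runs.

Thus the function $\sqrt b/h_t-1/\sqrt{\psi_{y^\circ}}$ has integral at most $o(1)$ on $[\bar x,1]$. By (3), it is at least $-o(1)$ everywhere on that interval. So its $L^1$ norm is $o(1)$. Since $h_t^2/b$ and $\psi_{y^\circ}$ are bounded, it follows that
$$\int_{\bar x}^1\left|h_t^2/b-\psi_{y^\circ}\right|=o(1).$$
On $[0,\bar x]$, inequality (3) bounds the integrand of (4) by $\max_{[0,\bar x]}\psi_{y^\circ}+o(1)$. Choosing $\bar x$ close to $y^\circ$, and then $b$ small, proves (4). ∎

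### A.4 Proof of Theorem 2

A pool of half-length $h$ has conditional variance $(1+O(h))h^2/3$. In late rounds, therefore,
$$L_t=(1+O(\sqrt b))\,\frac13\int_0^1h_t(x)^2f(x)\,dx .$$
Part 1 follows from Theorem 1.

For part 2, recall that every equilibrium outcome is a finite interval partition with $c=T(l,c,r)$ at each interior cutoff (Crawford and Sobel, 1982). The conditional variance on an interval is at least a fixed multiple of $h^2$. So there is a constant $A$ such that the loss is at least $b\mathcal L(0)$ whenever every interval has $h^2\ge Ab$.

Suppose instead that some interval has $h^2<Ab$. The sender's equilibrium loss, as a function of the state, satisfies the hypotheses of Lemma 1 with $s_I=b$ and $v_I=0$. It is $O(b)$ at the endpoints of that interval, and hence everywhere. So all intervals have length $O(\sqrt b)$. Summing the second inequality of Lemma 2 from the lowest interval gives $h^2\ge b(\psi_0(z)-O(\sqrt b))$ for the interval with midpoint $z$. The receiver's loss is thus at least $b\mathcal L(0)-O(b^{3/2})$.

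The final claim follows from $\mathcal L(y^\circ)<\mathcal L(0)$. ∎

### A.5 Proof of Proposition 1

With $\alpha_t=1$, state $x$ in round $t+1$ chooses the message whose round-$t$ action is closest to $x+b$. These actions are $1$ and the midpoints of the round-$t$ pools. The exception in the tie rule never applies. Number the cutoffs from the top, with $c_{-1}=c_0=1$. Whenever $c_{n-1}(t)>0$,
$$c_n(t+1)=\max\Big\{0,\ \frac{c_{n-2}(t)+2c_{n-1}(t)+c_n(t)}{4}-b\Big\}.$$

The right side is a contraction in $c_n(t)$. By induction on $n$, as long as $c_{n-1}(t)$ has a positive limit $c_{n-1}^*$,
$$c_n(t)\to c_n^*=\max\Big\{0,\ \frac{c_{n-2}^*+2c_{n-1}^*-4b}{3}\Big\}.$$
Until truncation occurs, the lengths $\ell_n=c_{n-1}^*-c_n^*$ satisfy $3\ell_n=4b-\ell_{n-1}$ with $\ell_0=0$. So $\ell_n=b(1-(-1/3)^n)$. Truncation occurs at a finite index, and all later cutoffs then tend to zero as well. Every limiting pool has length at most $4b/3$, so the limiting loss is at most $(4b/3)^2/12=4b^2/27$.

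Among incentive-compatible mechanisms with commitment, including stochastic ones, the receiver's minimal loss is $b^2(1-4b/3)$ for $b\le1/2$ and $1/12$ for $b\ge1/2$ (Goltsman et al., 2009). The first expression is at least $b^2/3>4b^2/27$. The second exceeds $4b^2/27$ whenever $b<3/4$. ∎
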